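# An Elementary Proof of Walsh's Impossibility Theorem for Multiple Facilities in Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider deterministic mechanisms that locate $m\ge 2$ uncapacitated facilities for $n$ agents in Euclidean space of two or more dimensions. A theorem of Walsh states that, for $n\ge m+3$, none is anonymous, Pareto optimal and strategy proof. We give a short, self-contained proof that uses no earlier impossibility or characterization result. It treats all $m$ at once and does not distinguish odd from even $n$. It also needs only $n\ge m+1$, which is best possible. The single facility impossibility for even $n$, on which Walsh's argument relies, follows from the same lemmas in a few lines.

## Introduction

A town that is building several libraries or clinics might ask residents where they live, and choose locations from their answers. We would like it to treat residents alike, to avoid outcomes that can be improved at nobody's expense, and to give nobody a reason to lie. These demands are anonymity, Pareto optimality and strategy proofness. On a line they are compatible. With one facility, for example, we can choose a median report (Moulin 1980).

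Walsh (2020, Theorem 3) states that no deterministic mechanism meets all three demands with $m\ge2$ uncapacitated facilities, $n\ge m+3$ agents, and Euclidean space of dimension at least two. His argument, the only one we know of, is a reduction to a theorem of Peters, van der Stel and Storcken (1992) about one facility and an even number of agents. The reduction is brief, but it leaves the geometry to that theorem. It also has two steps that need further justification, which we discuss near the end.

We give a direct proof, valid for all $n\ge m+1$. We place the agents at $m+1$ points in general position and make three observations.

1. Exactly one of the points lacks a facility, because the diagonals of a rectangle are longer than its sides.
2. The agents there cannot obtain a facility by moving to another unoccupied point, because space minus a finite set is connected.
3. By the pigeonhole principle, these two facts conflict with anonymity.

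## Formal Background

A *profile* gives the locations of $n$ agents in $\mathbb R^d$. Unless stated otherwise, $d\ge2$ and distances $|x-y|$ are Euclidean. A *solution* gives the locations of $m$ facilities, which have no capacity limits. The *cost* of a point, or of an agent at that point, is its distance to the nearest facility. A *mechanism* is a function from profiles to solutions. It is deterministic but need not be continuous.

A mechanism is *anonymous* iff its solution is unaffected by reordering the agents. It is *Pareto optimal* iff there is never another solution that lowers some agent's cost and raises no agent's cost. It is *strategy proof* iff no agent can lower the cost of their true location by changing their report.

Strategy proofness has two standard consequences (Lu et al. 2010, Lemma 2.1; Tang, Yu and Zhao 2020, Lemma 3.4). In both, all other reports are fixed.

**(S1)** *If some of the agents at $x$ change their reports, the cost of the point $x$ does not fall.* To see this, change the reports one at a time. Each change is made by an agent who is still at $x$, so strategy proofness applies to it.

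**(S2)** *Let $g(x)$ be the cost of a fixed group of agents when they are all at $x$. Then $|g(x)-g(x')|\le|x-x'|$.* By reporting $x'$, the group gets a facility within $|x-x'|+g(x')$ of $x$. So $g(x)\le |x-x'|+g(x')$ by (S1), and we can exchange $x$ and $x'$.

A *site* of a profile is a point occupied by at least one agent. A site *loses* iff its cost is positive. A profile is *simple* iff it has exactly $m+1$ sites and no three are collinear.

## One More Site than Facilities

In this section, $m\ge1$ and the mechanism is Pareto optimal and strategy proof. It need not be anonymous.

**Lemma 1.** *In a profile with exactly $m+1$ sites, there are two sites $a,b$ that share a nearest facility on the segment $[a,b]$, and no other site loses.*

**Proof:** There are more sites than facilities, so two sites $a,b$ share a nearest facility $p$. Consider the solution with one facility at the point of $[a,b]$ closest to $p$, and one at each of the other $m-1$ sites. It raises no agent's cost. It lowers some agent's cost if $p\notin[a,b]$, or if one of those other sites loses. Pareto optimality excludes both. $\diamond$

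In a simple profile, the shared facility must in fact be at an end of the segment.

**Lemma 2.** *In a simple profile, exactly one site loses. The facilities are therefore at the other $m$ sites.*

**Proof:** At least one site loses, as there are only $m$ facilities. Suppose two sites $a,b$ lose. By Lemma 1, they share a nearest facility $p$ strictly between them. Fix the agents at all other sites, and note that none of these sites is on the line $ab$.

Write $(x,y)$ for the profile in which the agents from $a$ are at $x$ and those from $b$ are at $y$. Let $\alpha(x,y)$ and $\beta(x,y)$ be the respective costs of these two groups. Let $a'$ and $b'$ be the midpoints of $[a,p]$ and $[p,b]$.

*Both groups lose throughout a neighbourhood of $(a',b')$.* Let $q$ be any facility nearest to $x$ in the profile $(x,b)$. Applying (S1) in both directions gives
$$|x-q|\le|x-p|,\qquad |a-q|\ge|a-p|.$$
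As $x\to a'$, the point $q$ stays bounded, and each limit point $q^*$ satisfies
$$|a-p|\le|a-q^*|\le|a-a'|+|a'-q^*|\le|a-a'|+|a'-p|=|a-p|.$$
Equality throughout forces $q^*=p$. Hence $q\to p$.

For $x$ near $a'$, the profile $(x,b)$ therefore has $m+1$ sites and $x$ loses. By Lemma 1, we may take $q$ to be shared with a second site on the line $xq$. This line tends to the line $ab$, so it misses the fixed sites once $x$ is close enough to $a'$. The second site is then $b$, and so $\beta(x,b)=|b-q|\to|b-p|$. By (S2),
$$\beta(x,y)\ge\beta(x,b)-|y-b|,$$
and the right side tends to $|b-p|/2>0$ as $(x,y)\to(a',b')$.

The same argument applies to $\alpha$. Thus $\alpha,\beta\ge c$ on $U\times V$, for some $c>0$ and some open balls $U,V$ around $a',b'$. Take these balls to be disjoint and to contain no fixed site. By Lemma 1, the two groups share a nearest facility on $[x,y]$, so
$$\alpha(x,y)+\beta(x,y)=|x-y|\qquad\text{on }U\times V.\tag{1}$$

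*On $U\times V$, neither group affects the other's cost.* Let $x,x+v\in U$ and $y\in V$. Put $s=\alpha(x,y)$ and $u=(x-y)/|x-y|$. The shared facility in the profile $(x,y)$ is at $x-su$. By (S1) and the inequality of arithmetic and geometric means,
$$\alpha(x+v,y)\le|su+v|\le\frac{s^2+|su+v|^2}{2s}=s+u\cdot v+\frac{|v|^2}{2s}.$$
Also $|x+v-y|\ge u\cdot(x+v-y)=|x-y|+u\cdot v$. Subtracting and using (1), we get
$$\beta(x+v,y)\ge\beta(x,y)-\frac{|v|^2}{2c}.$$
Exchanging $x$ and $x+v$ shows that $|\beta(x+v,y)-\beta(x,y)|\le|v|^2/(2c)$. So $\beta(\cdot,y)$ has derivative zero, and is constant on $U$. By symmetry, $\alpha(x,\cdot)$ is constant on $V$.

*A rectangle gives a contradiction.* We can now write (1) as $|x-y|=\alpha(x)+\beta(y)$. Take a small vector $h\ne0$ perpendicular to the line $ab$. Then
$$|a'-b'|+|(a'+h)-(b'+h)|=|a'-(b'+h)|+|(a'+h)-b'|,$$
since both sides equal $\alpha(a')+\alpha(a'+h)+\beta(b')+\beta(b'+h)$. But the left side is $2|a'-b'|$ and the right side is $2\sqrt{|a'-b'|^2+|h|^2}$. $\diamond$

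**Lemma 3.** *If all the agents at the losing site of a simple profile move together to any unoccupied point, their new site loses.*

**Proof:** Let $Z$ be the set of the other $m$ sites, and let $g(x)$ be the cost of the moving agents when they are at $x$. By (S2), the ratio
$$r(x)=\frac{g(x)}{\min_{z\in Z}|x-z|}$$
is continuous on $\mathbb R^d\setminus Z$. If such an $x$ is on no line through two points of $Z$, the profile is simple. By Lemma 2, either $x$ has a facility and $r(x)=0$, or the facilities are at $Z$ and $r(x)=1$. These points $x$ are dense, so $r$ takes only the values $0$ and $1$. As $\mathbb R^d\setminus Z$ is connected, $r$ is constant. It equals $1$ at the original losing site. $\diamond$

## One Facility in Euclidean Space

As a first application, we recover the result that Walsh's argument imports. The next section does not depend on it.

**Theorem 1** (Peters, van der Stel and Storcken 1992). *With one facility, an even number $n\ge2$ of agents and $d\ge2$, every Pareto optimal and strategy proof mechanism violates anonymity.*

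**Proof:** Put $n/2$ agents at each of two points. By Lemmas 2 and 3, one of the points, $y$, has the facility and keeps it whichever unoccupied point the other group moves to. Starting from two new points gives a second such point $y'\neq y$. Now put $n/2$ agents at $y$ and $n/2$ at $y'$. Anonymity would require the facility to be at both. $\diamond$

## Multiple Facilities in Euclidean Space

With two or more facilities, a simple profile has at least three sites. We can then exchange two individual agents while the surplus agents wait at a third site. This is why the parity of $n$ no longer matters.

**Theorem 2.** *Let $m\ge2$, $n\ge m+1$ and $d\ge2$. A deterministic mechanism that locates $m$ uncapacitated facilities for $n$ agents in Euclidean space $\mathbb R^d$ cannot be anonymous, Pareto optimal and strategy proof.*

**Proof:** Suppose it is all three. Choose $N$ so large that $\binom N{m+1}>N^m$, and fix $N$ points on a circle. No three are collinear.

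Let $T$ be any set of $m+1$ of these points. We claim that there is a profile with $n-m$ agents at some $w\in T$ and one agent at each other point of $T$, whose losing site $x$ differs from $w$. Start with any choice of $w$. If that site does not lose, we are done. If it does, move all but one of its agents to another point of $T$, which becomes the new $w$. The old site still loses by (S1). This proves the claim.

Fix one such profile for each $T$. As $m\ge2$, we can list $T$ as
$$w,\ x,\ z_1,\dots,z_{m-2},\ y.$$
Label $T$ by the first $m$ entries of this list. There are at most $N^m$ labels, so two different sets receive the same label. Their lists differ only in the last entries, say $y\ne y'$.

In the profile containing $y$, move the agent at $x$ to $y'$. By Lemma 3, $y'$ loses. In the profile containing $y'$, move the agent at $x$ to $y$. By Lemma 3, $y$ loses.

Both resulting profiles have $n-m$ agents at $w$ and one at each of $z_1,\dots,z_{m-2},y,y'$. By anonymity, they have the same solution. So both $y$ and $y'$ lose in one simple profile, contradicting Lemma 2. $\diamond$

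None of the three numerical hypotheses can be dropped.

- If $n\le m$, we can put a facility at every site, with any spares at the lexicographically first site. This is anonymous, and every agent has cost zero.
- If $d=1$, we can use the $m$ leftmost sites, with any spares at the first. This is anonymous. It is Pareto optimal because either all costs are zero, or every facility is needed to keep some cost at zero. An agent with positive cost has $m$ sites of other agents to their left. Their report can only move facilities further left, so the mechanism is strategy proof.
- If $m=1$, $d=2$ and $n$ is odd, the coordinate-wise median satisfies all three axioms (Peters, van der Stel and Storcken 1992).

Nor can an axiom be dropped, since Walsh (2020) gives mechanisms satisfying any two of them.

## Manhattan Distances

Walsh (2020, Theorem 7) also states an impossibility for one facility, four or more agents and Manhattan distances. That statement is false under the definitions above. Consider the mechanism that takes the lower median in each coordinate. It is anonymous. It is strategy proof because a mis-report cannot reduce any coordinate's contribution to the agent's cost. It minimizes total Manhattan distance, as Walsh's Theorem 8 observes, and so it is Pareto optimal.

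## Other Arguments for Impossibility

Walsh's argument for the Euclidean theorem confines an even number of agents to a small box and places the rest far away. It then treats the agents in the box as a single facility problem. This needs a version of Theorem 1 for a box, which is asserted without proof. It also needs the distant agents to keep their own facilities, which Pareto optimality alone does not ensure. With sites at $(0,0)$, $(1,0)$ and $(100,100)$, it is Pareto optimal to put two facilities at the first two sites. Our counting argument avoids having to predict which site loses.

Fotakis and Tzamos (2014) prove impossibility results for multiple facilities on lines and stars. They assume a bounded approximation ratio, which does force a separate facility for distant agents. They use profiles with $m+1$ sites and transfers of agents between sites, as we do.

For one facility, our lemmas correspond to the two agent case of known dictatorship theorems for group strategy proof mechanisms (Bordes, Laffond and Le Breton 2011; Tang, Yu and Zhao 2020, Lemmas 3.5–3.7). In particular, Tang, Yu and Zhao use the second dimension to move a losing agent around the winner in steps. Lemma 3 expresses this idea through connectedness. The middle step of Lemma 2 is an envelope argument of a kind familiar in mechanism design (e.g. Milgrom and Segal 2002).

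## Conclusions

We have proved from first principles that anonymity, Pareto optimality and strategy proofness are incompatible for deterministic mechanisms locating $m\ge2$ uncapacitated facilities for $n>m$ agents in Euclidean space of two or more dimensions. This includes every case of Walsh's Theorem 3 and adds $n=m+1$ and $n=m+2$. In this setting, the three axioms can therefore be met exactly when there are at least as many facilities as agents.
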